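# On Testing of Uniform Samplers without an Ideal Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Testers for uniform samplers of Boolean formulas, beginning with Barbarik, compare the sampler under test with a trusted ideal sampler. They can therefore be run only on formulas that we already know how to sample from. We ask when the ideal sampler can be discarded.

We answer this question for every finite Boolean constraint language, with unit clauses allowed, up to one open problem in complexity theory. If all relations are affine, or all are conjunctions of implications and unit clauses, there is a polynomial-time tester that calls only the sampler under test. Like Barbarik, it assumes that the sampler can be conditioned on a pair of witnesses. Without that assumption, one can still filter the sampler so that it yields nearly uniform witnesses or is rejected. For every other language, each of these two tasks is possible in polynomial time if and only if SAT has an instance checker.

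The positive case includes independent sets in bipartite graphs (#BIS), for which no polynomial-time sampler is known. As a consequence, if approximating #BIS is as hard as approximating #SAT, then SAT has an instance checker.

## 1 Introduction

Probabilistic reasoning and constrained-random verification rely on programs that draw random solutions of a formula. The fastest of these programs are heuristics, and their output has to be tested. Chakraborty and Meel (2019) showed how to do so with a number of samples that does not depend on the formula. Their tester, Barbarik, takes one witness from the sampler and one from an ideal uniform sampler. It then measures which of the two the sampler prefers.

The ideal sampler is essential to this design. Suppose that a sampler never finds half of the witnesses and is uniform on the other half. Every comparison between two of its own outputs then looks perfect, and the fault appears only when a missing witness is supplied. Yet heuristics are needed precisely on the formulas where no ideal sampler is available. This raises the question *whether a sampler can be made to give evidence that it has missed almost nothing*.

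Our main contribution is a classification of the constraint languages for which it can. We study two kinds of polynomial-time algorithm, neither of which has a trusted sampler, counter or solver.

- A *self-verifier* decides whether the sampler's own distribution is close to uniform or far from it. It is given the pair conditioning that Barbarik obtains from its non-adversarial sampler assumption.
- A *self-corrector* needs no such assumption. It uses the sampler to produce a nearly uniform witness, or it rejects.

For finite Boolean languages with unit clauses, we prove that the two tasks are equivalent. Both are solvable if the language is affine or implicational. For every other language, including Horn clauses and monotone 2-CNF, they are solvable exactly when SAT has an instance checker, a question left open by Blum and Kannan (1995). For samplers that accept all CNF formulas, the positive result extends to every family of satisfiable formulas whose approximate counting problem reduces to #BIS.

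The implicational case is the substantial one. There the best known general sampling algorithm takes time $\exp(\widetilde O(n^{1/3}))$ (Liu and Yin 2026), so we cannot build an ideal sampler for the tester. Our algorithm, Ekalavya,¹ obtains an estimate of the number of witnesses from the untrusted sampler and then checks that the estimate is not too small. It grows a random chain of partial assignments, one variable at a time, with probabilities chosen so that any undercount survives in expectation. At the end of the chain no undercount is possible, so an inconsistency must appear along the way.

¹ In the Mahabharata, Ekalavya masters archery without a teacher.

## 2 Notations and Preliminaries

For a formula $\varphi$ on $n\ge1$ variables, $R_\varphi$ is its set of witnesses, $N_\varphi=|R_\varphi|$, and $|\varphi|$ is its length in bits. We write $\varphi^r$ for the conjunction of $r$ copies of $\varphi$ on disjoint variables. For $a\in\{0,1\}^k$, the formula $\varphi|_a$ fixes the first $k$ variables to $a$ by unit clauses. We identify $\{0,1\}^k$ with the subsets of $[k]$.

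Accuracy and error parameters $\alpha,\beta,\gamma,\delta$ lie in $(0,1/2]$. We describe algorithms with real arithmetic and biased coins. Polynomially many bits of precision suffice, since they change probabilities by exponentially small amounts and the comparisons involving irrational numbers have slack.

### 2.1 Constraint Languages

A *language* $\Gamma$ is a finite set of Boolean relations, or the set of all clauses. A $\Gamma$*-formula* is a conjunction of unit clauses and constraints from $\Gamma$ over a declared list of variables. The language is *affine* if each relation is defined by linear equations over $\mathbb F_2$. It is *implicational* if each relation is a conjunction of unit clauses and clauses $x\to y$.

We say that $\Gamma$ *implements* a relation if there is a $\Gamma$-formula in which every tuple of the relation extends to exactly one witness and no other tuple extends to any. Replacing a constraint by its implementation preserves the number of witnesses.

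**Lemma 1** (Dyer, Goldberg, and Jerrum 2010). *Suppose that $\Gamma$ is not affine. If $\Gamma$ is implicational, it implements $x\to y$. Otherwise it implements OR or NAND.*

*Proof.* We recall the argument. By Lemma 15 of that paper, $\Gamma$ implements one of $\to$, OR and NAND. Implicational relations are closed under coordinatewise $\wedge$ and $\vee$, and so is everything they implement. This gives the first statement.

By their Corollary 18, a non-implicational relation has tuples $t,t'$ whose meet or join it does not contain. Put constants where $t$ and $t'$ agree, $x$ where $t<t'$, and $y$ where $t>t'$. The result is OR, NAND or XOR. Finally, $(x\to y)\wedge\mathrm{XOR}(y,z)$ implements $\mathrm{NAND}(x,z)$. ∎

A set function $f$ is *supermodular* if, for each $i$, the increment $f(S\cup\{i\})-f(S)$ is nondecreasing in $S\not\ni i$. For $Y\subseteq[k]$ define

$$V_k(Y)=\log_2\sum_{W\subseteq[n]\setminus[k]}2^{f(Y\cup W)}.\tag{1}$$

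The following is a standard consequence of the four functions theorem.

**Lemma 2** (Ahlswede and Daykin 1978). *If $f$ is supermodular, so is every $V_k$.*

### 2.2 Uniform Generators

A *sampler* $\mathcal G$ assigns to every $\Gamma$-formula $\psi$ a distribution $\mathcal D_{\mathcal G(\psi)}$ on $R_\psi\cup\{\bot\}$. Any output that is not a witness counts as $\bot$. Calls are independent, and the distributions for different formulas may be unrelated.

**Definition 1.** Suppose that $\mathcal G$ never returns $\bot$ on a satisfiable formula. It is an $\varepsilon$*-additive almost-uniform generator* ($\varepsilon$-AAU) if, on every satisfiable $\psi$, each witness has probability between $(1-\varepsilon)/N_\psi$ and $(1+\varepsilon)/N_\psi$. It is *flat* if each witness has probability at most $2/N_\psi$.

For $\varepsilon<1$, every $\varepsilon$-AAU is flat.

### 2.3 Self-Verifiers and Self-Correctors

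Let $\Phi$ be a family of satisfiable $\Gamma$-formulas. Each algorithm below takes $\varphi\in\Phi$ and may call $\mathcal G$ on any $\Gamma$-formula. It runs in time polynomial in $|\varphi|$ and the inverse of its error parameter.

Write $D=\mathcal D_{\mathcal G(\varphi)}$. For distinct witnesses $x,y$, the oracle $\mathsf{Pair}(x,y)$ returns $x$ with probability $D(x)/(D(x)+D(y))$ and returns $y$ otherwise. If both masses are zero, it tosses a fair coin. This is what Barbarik's Kernel provides under the non-adversarial sampler assumption.

**Definition 2.** Fix $0<\varepsilon<1$ and $\varepsilon<\eta<2$. A *self-verifier* has access to $\mathsf{Pair}$ and is promised that $D(\bot)=0$. With probability at least $1-\delta$:

1. it returns ACCEPT if $\mathcal G$ is an $\varepsilon$-AAU;
2. it returns REJECT if $\sum_{x\in R_\varphi}|D(x)-1/N_\varphi|\ge\eta$, whatever $\mathcal G$ does on other formulas.

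**Definition 3.** A *self-corrector* returns a witness of $\varphi$ or REJECT.

1. If $\mathcal G$ is flat, it rejects with probability at most $\gamma$.
2. For every $\mathcal G$ and every $A\subseteq R_\varphi$, its output lies in $A$ with probability at most $|A|/N_\varphi+\gamma$.

**Definition 4.** A *bound checker* returns a number $\widehat N$ or REJECT.

1. If $\mathcal G$ is flat, it returns a number $\widehat N\le e^\gamma N_\varphi$ with probability at least $1-\gamma$.
2. For every $\mathcal G$, it returns a number $\widehat N<N_\varphi$ with probability at most $\gamma$.

Since $N_\varphi\ge1$, we may always take $\widehat N\ge1$.

An *instance checker for SAT* is a probabilistic polynomial-time algorithm that receives a CNF formula $\chi$ and oracle access to a function $P$ that claims to decide SAT. It accepts with probability at least $2/3$ if $P$ is correct everywhere. It rejects with probability at least $2/3$ if $P$ is wrong on $\chi$. Repetition reduces both errors exponentially.

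### 2.4 Counts and Guides

The next two lemmas adapt the self-reduction of Jerrum, Valiant, and Vazirani (1986). Both procedures run in time $\mathrm{poly}(|\psi|,1/\alpha,\log(1/\beta))$ for every $\mathcal G$. Here $n$ is the number of variables of $\psi$.

**Lemma 3.** *There is a procedure $\mathsf{Count}(\psi,\alpha,\beta)$ that always returns a number in $[1,2^n]$. If $\mathcal G$ is flat and $\psi$ is satisfiable, this number is within a factor $e^\alpha$ of $N_\psi$ with probability at least $1-\beta$.*

*Proof.* Let $r=\lceil8n^2\alpha^{-2}\ln(4n/\beta)\rceil$ and start with the empty prefix $a$. For $i=1,\dots,n$, call $\mathcal G$ on $(\psi|_a)^r$, and return 1 if the answer is $\bot$. Otherwise append to $a$ the majority value of variable $i$ among the copies. Let $\hat p_i\ge1/2$ be its frequency. Return $\prod_i1/\hat p_i$.

Let $p_i$ be the true fraction of witnesses retained at step $i$, so that $\prod_ip_i=1/N_\psi$. Under the uniform distribution the copies are independent, and flatness at most doubles the probability of any event. By Hoeffding's inequality, $|\hat p_i-p_i|>\alpha/(4n)$ has probability at most $\beta/n$. Outside these events, $|\ln(p_i/\hat p_i)|\le\alpha/n$ for all $i$. ∎

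**Lemma 4.** *There is a procedure $\mathsf{Guide}(\psi,\alpha,\beta)$ that either fails or defines a random distribution $q$ on $R_\psi$. Each request to sample from $q$ or to evaluate it is answered within the time bound above. If $\mathcal G$ is flat and $\psi$ is satisfiable, then with probability at least $1-\beta$ the procedure does not fail and $e^{-\alpha}\le N_\psi\, q(x)\le e^\alpha$ for all $x\in R_\psi$.*

*Proof.* Call $\mathcal G(\psi)$, and fail on $\bot$. Otherwise the empty prefix is *live* and holds the returned witness. If a live prefix holds $\sigma$, its child that agrees with $\sigma$ is live and holds $\sigma$. Its other child $c$ is live if $\mathcal G(\psi|_c)$ returns a witness, which $c$ then holds.

Give a live child $c$ the weight $\mathsf{Count}(\psi|_c,\alpha/(2n),\beta2^{-n-1})$, and give other children weight 0. Let $q$ be the law of the leaf reached by choosing children in proportion to their weights. Calls are made when first needed and their answers are stored, so each request follows only one path.

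For flat $\mathcal G$, the live prefixes are exactly those that extend to witnesses. With probability at least $1-\beta$ all weights are accurate. Each of the $n$ transition probabilities is then correct within a factor $e^{\alpha/n}$. ∎

## 3 Background

Testing uniformity from ordinary samples requires $\Omega(\sqrt{N_\varphi})$ of them (Paninski 2008). A sampler may be faulty on $\varphi$ alone, so a verifier of its own distribution needs something like $\mathsf{Pair}$. Conditional sampling was introduced by Chakraborty et al. (2016) and by Canonne, Ron, and Servedio (2015). Narayanan (2021) gave nearly optimal tolerant uniformity testers in that model. These works take the domain as given, so uniform elements of it are free.

Barbarik has been extended to weighted samplers (Meel, Pote, and Chakraborty 2020; Pote and Meel 2022), Horn samplers (Banerjee et al. 2023) and self-reducible samplers (Bhattacharyya et al. 2024). To our knowledge, all these testers rely on trusted samples or trusted probabilities of the target distribution.

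Testing a program without a reference implementation goes back to Blum and Kannan (1995) and Blum, Luby, and Rubinfeld (1993). Exact counters can be checked by the sum-check protocol (Lund et al. 1992), whose pattern of eliminating one variable per round we follow. Its prover must compute #P-hard quantities, which a sampler is not known to provide. Whether SAT has an instance checker is open (see Mahmoody and Xiao 2010), and a positive answer cannot relativize (Fortnow, Rompel, and Sipser 1994).

Our classification has the same cases as the approximate counting trichotomy of Dyer, Goldberg, and Jerrum (2010). Its middle case is equivalent to #BIS, which is neither known to have a polynomial-time approximation scheme nor known to be NP-hard to approximate (Dyer et al. 2004).

We bound a supermodular function by the greedy linear functions of Edmonds (1970). Djolonga and Krause (2014) used such functions to bound partition functions from above, and random perturbations give sharper bounds (Hazan and Jaakkola 2012; Shpakova and Bach 2016). These efficiently computable bounds are not tight in general. The closest work is that of Liu and Yin (2026). They obtain lower estimates from an exact concave variational principle on the self-reduction tree. Our random chain can be viewed as a certificate on the dual side of such a principle, although we do not use their results.

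## 4 Ekalavya Algorithm

We now present the tester for implicational formulas. Assume that $\Gamma$ implements $x\to y$. Let $\varphi$ be a satisfiable $\Gamma$-formula whose constraints are all implicational, and rewrite it as $m$ unit clauses and implications on its $n$ variables.

Ekalavya (Algorithm 1) compares pairs of witnesses as Barbarik does, but the second witness comes from $\mathsf{Correct}$ (Algorithm 2). That subroutine is rejection sampling, and it is safe as soon as $\widehat N\ge N_\varphi$. The main work is to certify this inequality, which is done by $\mathsf{Bound}$ and $\mathsf{Chain}$ (Algorithms 3 and 4). A REJECT from any subroutine is returned at once.

**Algorithm 1** $\mathsf{Ekalavya}(\varphi,\varepsilon,\eta,\delta)$

1. Set $g=\eta-\varepsilon$, $Q=\lceil32g^{-2}\ln(4/\delta)\rceil$ and $\ell=\lceil64g^{-2}\rceil$.
2. Repeat $Q$ times:
   - Draw $x\leftarrow\mathcal G(\varphi)$ and $y\leftarrow\mathsf{Correct}(\varphi,\delta/(4Q))$.
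   - If $x=y$, record 0. Otherwise record $|2\hat p-1|$, where $\hat p$ is the frequency of $x$ in $\ell$ calls to $\mathsf{Pair}(x,y)$.
3. Return ACCEPT if the average record is below $(\varepsilon+\eta)/4$, and REJECT otherwise.

**Algorithm 2** $\mathsf{Correct}(\varphi,\gamma)$

1. Set $\widehat N\leftarrow\mathsf{Bound}(\varphi,\gamma/4)$.
2. Set $q\leftarrow\mathsf{Guide}(\varphi,\gamma/4,\gamma/4)$, and return REJECT if it fails.
3. Draw $x\sim q$. Return $x$ with probability $\min\{1,1/(\widehat Nq(x))\}$, and REJECT otherwise.

$\mathsf{Bound}$ first softens the clauses. Let $K=n+\lceil\log_2(8/\gamma)\rceil$, and let $f(X)$ be $K$ times the number of clauses satisfied by $X\subseteq[n]$. The indicator of $x\to y$ is $1-x+xy$, so $f$ is supermodular. The functions $V_k$ of (1) take values in $[0,B]$, where $B=Km+n$. Writing $V_0$ for $V_0(\emptyset)$, we have

$$N_\varphi\le2^{V_0-Km}\le N_\varphi+2^{n-K}\le(1+\gamma/8)N_\varphi.\tag{2}$$

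We express these weights by fresh variables, as Barbarik's Kernel does. The formula $\hat\varphi$ has the $n$ original variables first, and replaces each clause as follows:

- for $(x)$, add $K$ fresh variables $z$ with $z\to x$;
- for $(\neg x)$, add $K$ fresh variables $z$ with $x\to z$;
- for $(x\to y)$, add $K$ fresh variables $z$ with $x\to z$, and $K$ fresh variables $z'$ with $z'\to x$ and $z'\to y$.

These gadgets have $2^{Kx}$, $2^{K(1-x)}$ and $2^{K(1-x+xy)}$ solutions respectively. We write $\hat\varphi$ as a $\Gamma$-formula using the implementation of $\to$. For a prefix $Y\in\{0,1\}^k$ with $k\le n$, the formula $\hat\varphi|_Y$ then has exactly $2^{V_k(Y)}$ witnesses.

**Algorithm 3** $\mathsf{Bound}(\varphi,\gamma)$

1. Set $\tau=\gamma/(100n^2)$, $T=\lceil4(n+1)B\gamma^{-1}\ln(1/\gamma)\rceil$ and $\beta=\gamma/(1+Tn^2)$.
2. Below, an *estimate* of $V_k(Y)$ means $\min\{B,\log_2\mathsf{Count}(\hat\varphi|_Y,\tau/4,\beta)\}$ if $k<n$. If $k=n$, it means the exact value $f(Y)$.
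3. Obtain an estimate $v$ of $V_0$.
4. Run $\mathsf{Chain}(v)$ independently $T$ times, and return REJECT if any run fails.
5. Return $2^{v+\gamma/2-Km}$.

Let $s(t)=\log_2(1+2^t)$. This function is convex, with $0<s'<1$. For $Y\subseteq[k]$ and $i=k+1$, equation (1) gives

$$V_k(Y)=V_i(Y)+s\big(V_i(Y\cup\{i\})-V_i(Y)\big).\tag{3}$$

$\mathsf{Chain}$ maintains sets $\emptyset=S_0\subset\dots\subset S_k=[k]$ with $|S_j|=j$, together with claimed values $c_j$ for $V_k(S_j)$.

**Algorithm 4** $\mathsf{Chain}(v)$

Start with $S_0=\emptyset$ and $c_0=v$. For $k=0,\dots,n-1$, put $i=k+1$ and do the following.

1. For $0\le j\le k$, obtain estimates $a_j$ of $V_i(S_j)$ and $b_j$ of $V_i(S_j\cup\{i\})$. Set $d_j=\max_{l\le j}(b_l-a_l)$.
2. Fail unless, for all $j$, both $|b_j-a_j-d_j|\le4\tau$ and $|c_j-a_j-s(d_j)|\le4\tau$.
3. Set $p_0=0$ and $p_{k+1}=1$. For $1\le j\le k$ set
$$p_j=\frac{s(d_j)-s(d_{j-1})}{d_j-d_{j-1}},$$
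read as $s'(d_j)$ when $d_j=d_{j-1}$.
4. Draw $J\in\{0,\dots,k\}$ with $\Pr[J=j]=p_{j+1}-p_j$.
5. Replace the chain by $S_0,\dots,S_J,\ S_J\cup\{i\},\dots,S_k\cup\{i\}$, with claimed values $a_0,\dots,a_J,\ b_J,\dots,b_k$.

The $d_j$ are nondecreasing by construction. By convexity so are the $p_j$, and step 4 is well defined.

### 4.1 Theoretical Analysis

We first prove that $\mathsf{Bound}$ is a bound checker. We then derive the guarantees of the two outer algorithms.

#### Completeness

**Theorem 1.** *If $\mathcal G$ is flat, then with probability at least $1-\gamma$, $\mathsf{Bound}$ returns a number that is at most $e^\gamma N_\varphi$.*

*Proof.* There are at most $1+Tn^2$ calls to $\mathsf{Count}$. With probability at least $1-\gamma$, every estimate is therefore within $\tau/2$ of the truth. Assume this.

By Lemma 2, the true increments $t_j=V_i(S_j\cup\{i\})-V_i(S_j)$ are nondecreasing in $j$. Hence both $b_j-a_j$ and $d_j$ are within $\tau$ of $t_j$. By (3) and $0<s'<1$, both quantities tested in step 2 are at most $2\tau$, so no run fails. By (2), the output is at most $2^{\tau+\gamma/2}(1+\gamma/8)N_\varphi\le e^\gamma N_\varphi$. ∎

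#### Soundness

**Theorem 2.** *For every $\mathcal G$, $\mathsf{Bound}$ returns a number below $N_\varphi$ with probability at most $\gamma$.*

*Proof.* We use only that all estimates lie in $[0,B]$ and that those for $k=n$ are exact. For a chain on $[k]$, let $e_j$ be the element of $S_j\setminus S_{j-1}$. Define

$$M(Y)=c_0+\sum_{j:\,e_j\in Y}(c_j-c_{j-1}),\qquad\Delta_k=\max_{Y\subseteq[k]}\big(V_k(Y)-M(Y)\big).$$

Then $\Delta_0=V_0-v$, and $\Delta_k\le(n+1)B$ always holds. If a run reaches $k=n$, then $c_j=f(S_j)$, and supermodularity gives

$$f(Y)=f(\emptyset)+\sum_{j:\,e_j\in Y}\big(f(Y\cap S_j)-f(Y\cap S_{j-1})\big)\le M(Y).$$

Thus $\Delta_n\le0$ on every run that does not fail.

**Claim 1.** *For every real $t$, $\;s(d_0)+\mathbb E_J\max\{0,t-d_J\}\ge s(t)$.*

*Proof.* The left side is continuous and piecewise linear in $t$, with slope $\Pr[d_J<t]$. For $t\le d_0$ it equals $s(d_0)\ge s(t)$. On $(d_{j-1},d_j)$ its slope is $p_j$. It therefore agrees with $s$ at every $d_j$ and follows the chords of $s$ in between, which lie above $s$. For $t>d_k$ its slope is $1>s'(t)$. ∎

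**Claim 2.** *Condition on any history in which iteration $k$ passes step 2. Then $\mathbb E_J\,\Delta_{k+1}\ge\Delta_k-24n\tau$.*

*Proof.* Suppose first that $b_j=a_j+d_j$ and $c_j=a_j+s(d_j)$ hold exactly for all $j$. Let $M^J$ be the linear function of the new chain. For $Y\subseteq[k]$,

$$M^J(Y)=a_0+\sum_{j:\,e_j\in Y}\Big(a_j-a_{j-1}+\mathbf 1[J<j]\,(d_j-d_{j-1})\Big),$$

and $M^J(Y\cup\{i\})=M^J(Y)+d_J$. Since $\Pr[J<j]=p_j$, the definition of $p_j$ gives

$$\mathbb E_JM^J(Y)=M(Y)-s(d_0).$$

Choose $Y$ attaining $\Delta_k$, and put $t=V_i(Y\cup\{i\})-V_i(Y)$. Both $Y$ and $Y\cup\{i\}$ are candidates in the maximum that defines $\Delta_{k+1}$, so

$$\Delta_{k+1}\ge V_i(Y)-M^J(Y)+\max\{0,t-d_J\}.$$

Taking expectations and applying Claim 1 and (3), we get

$$\mathbb E_J\Delta_{k+1}\ge V_i(Y)+s(t)-M(Y)=\Delta_k.$$

In general, replace $b_j$ by $a_j+d_j$ and $c_j$ by $a_j+s(d_j)$ in the analysis. This leaves the law of $J$ unchanged and moves each claimed value by at most $4\tau$. Each of $M$ and $M^J$ then moves by at most $(2n+1)4\tau\le12n\tau$ at every point. ∎

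Apply Claim 2 until the run fails or ends. The last value of $\Delta$ is at most $(n+1)B$ in the first case and at most 0 in the second. Hence

$$V_0-v\le24n^2\tau+(n+1)B\,\Pr[\mathsf{Chain}(v)\text{ fails}].$$

If $2^{v+\gamma/2-Km}<N_\varphi$, then $V_0-v>\gamma/2$ by (2). Since $24n^2\tau\le\gamma/4$, each run then fails with probability at least $\gamma/(4(n+1)B)$. All $T$ runs pass with probability at most $\gamma$. ∎

#### Correction, Verification and Query Complexity

The next theorem holds for every language and every family of formulas.

**Theorem 3.** *Let $\mathsf{Bound}$ be any bound checker for a family $\Phi$. Then $\mathsf{Correct}$ is a self-corrector for $\Phi$, and $\mathsf{Ekalavya}$ is a self-verifier for $\Phi$ for all $\varepsilon,\eta$ as in Definition 2. The verifier makes $O(\log(1/\delta)/(\eta-\varepsilon)^4)$ calls to $\mathsf{Pair}$ and polynomially many calls to $\mathcal G$.*

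*Proof.* Write $N=N_\varphi$.

*Correction.* Given $\widehat N$ and $q$, step 3 returns each witness with probability at most $1/\widehat N$. A value $\widehat N<N$ occurs with probability at most $\gamma/4$, which proves soundness. For flat $\mathcal G$, with probability at least $1-\gamma/2$ step 3 is reached and $\widehat Nq(x)\le e^{\gamma/2}$ for all $x$. That step then rejects with probability at most $\gamma/2$.

*Verification.* Suppose first that every $y$ is exactly uniform. Symmetrizing in $x$ and $y$ gives

$$\theta:=\mathbb E\,\frac{|D(x)-D(y)|}{D(x)+D(y)}=\frac1{2N}\sum_{x,y\in R_\varphi}|D(x)-D(y)|.$$

By the triangle inequality, $\theta\ge\frac12\sum_x|D(x)-1/N|$. So $\theta\ge\eta/2$ in the far case.

Let $F$ be the distribution function of $N D(y)$ for uniform $y$. Then $\theta=\int F(1-F)$. For an $\varepsilon$-AAU, the integrand is at most $1/4$ and vanishes outside $[1-\varepsilon,1+\varepsilon]$. So $\theta\le\varepsilon/2$ in the close case.

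The variance of $2\hat p$ is at most $1/\ell$, so the expected record is within $\ell^{-1/2}\le g/8$ of $\theta$. By Hoeffding's inequality, the average record differs from its expectation by less than $g/8$ with probability at least $1-\delta/2$. The answer is then correct.

Now put $\gamma=\delta/(4Q)$, and let $\kappa(y)$ be the probability that $\mathsf{Correct}$ returns $y$. Definition 3 gives $\sum_y\max\{0,\kappa(y)-1/N\}\le\gamma$. We can thus couple each call with a uniform witness so that it returns a different witness with probability at most $\gamma$. Rejection cannot hurt soundness, and for flat $\mathcal G$ it has probability at most $\gamma$ per call. The total error is at most $\delta/2+2Q\gamma=\delta$. There are at most $Q\ell$ calls to $\mathsf{Pair}$. ∎

## 5 Classification

We now determine which languages admit such algorithms.

**Theorem 4.** *Let $\Phi$ be the family of all satisfiable $\Gamma$-formulas, and fix $\varepsilon,\eta$ as in Definition 2.*

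1. *If $\Gamma$ is affine or implicational, then $\Phi$ has a self-verifier, a self-corrector and a bound checker.*
2. *Otherwise, each of the three exists if and only if SAT has an instance checker.*

### 5.1 Every Verifier Certifies a Count

The first step is a converse to Theorem 3.

**Lemma 5.** *Let $\Phi$ be closed under $\varphi\mapsto\varphi^r$. If $\Phi$ has a self-verifier for some $\varepsilon,\eta$, then it has a bound checker.*

*Proof.* Put $c=1-\eta/2>0$. Choose $r=O(1/\gamma)$ with $\big(2/(c(1-\varepsilon))\big)^{1/r}\le e^\gamma$, and let $\psi=\varphi^r$.

Define $\mathcal G'$ on each formula $\chi$ by sampling from one stored instance of $\mathsf{Guide}(\chi,\varepsilon/2,\gamma4^{-|\chi|}/2)$. It returns $\bot$ if that guide fails. Condition on all the answers of $\mathcal G$ that define the guides. Then $\mathcal G'$ is a fixed sampler, which we simulate lazily. Its distribution $q$ on $\psi$ can be evaluated, so we can simulate its $\mathsf{Pair}$ oracle as well.

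Reject if the guide for $\psi$ fails. Otherwise run the verifier on $\mathcal G'$ and $\psi$ with $\delta=\gamma/2$, and reject if it does. If it accepts, draw $\lceil(2/c)\ln(2/\gamma)\rceil$ samples from $q$. Let $W$ be the largest value of $1/q(x)$ among them, and return $(2W/c)^{1/r}$.

*Completeness.* We have $\sum_\chi4^{-|\chi|}\le1$. So for flat $\mathcal G$, the sampler $\mathcal G'$ is an $\varepsilon$-AAU with probability at least $1-\gamma/2$. The verifier then accepts with probability at least $1-\gamma/2$, and $W\le N_\psi/(1-\varepsilon)$. The output is at most $e^\gamma N_\varphi$.

*Soundness.* If $q$ is $\eta$-far from uniform, the verifier accepts with probability at most $\gamma/2$. Otherwise $\sum_x\min\{q(x),1/N_\psi\}>c$. The set $H=\{x:q(x)>2/(cN_\psi)\}$ has at most $cN_\psi/2$ elements, so it contributes at most $c/2$ to this sum. Hence $q$ has mass at least $c/2$ outside $H$. With probability at least $1-\gamma/2$ some sample lies there. Then $2W/c\ge N_\psi=N_\varphi^r$. ∎

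### 5.2 Proof of Theorem 4

By Theorem 3, a bound checker gives a self-corrector. The verification part of that proof uses only Definition 3, so any self-corrector gives a self-verifier. Lemma 5 closes the cycle, and it suffices to consider bound checkers.

For affine $\Gamma$, Gaussian elimination computes $N_\varphi$. For implicational $\Gamma$ that is not affine, apply Lemma 1 and Theorems 1 and 2. This proves part 1.

For part 2, $\Gamma$ implements NAND or OR. So for any graph there is a $\Gamma$-formula with as many witnesses as the graph has independent sets. Given a CNF formula $\chi$, the standard reduction produces a graph on $h$ vertices and an integer $k$, such that $\chi$ is satisfiable exactly when there is an independent set of size $k$.

Replace each vertex by $h+2$ nonadjacent twins. If the original independence number is $u$, the new graph has between $2^{(h+2)u}$ and $2^h2^{(h+2)u}$ independent sets. With $L=2^{(h+2)k}$, we obtain a satisfiable $\Gamma$-formula $\varphi_\chi$ such that

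$$N_{\varphi_\chi}\ge L\ \text{ if $\chi$ is satisfiable},\qquad N_{\varphi_\chi}\le L/4\ \text{ otherwise}.\tag{4}$$

We use two known polynomial-time algorithms with a SAT oracle. The first estimates $N_\psi$ within a factor $e^\alpha$ with error probability $\beta$, in time $\mathrm{poly}(|\psi|,1/\alpha,\log(1/\beta))$ (Stockmeyer 1983; Jerrum, Valiant, and Vazirani 1986). The second, on a satisfiable formula, fails with probability bounded away from 1 and otherwise returns an exactly uniform witness (Bellare, Goldreich, and Petrank 2000).

*From a bound checker to an instance checker.* Given $P$, define a sampler $\mathcal G^P$ as follows. Run the second algorithm $O(n)$ times with $P$ as its oracle, enforcing its time bound, and return the first witness found. If none is found, search for one by self-reduction with $P$, and return $\bot$ if that fails. When $P$ is correct, each witness has probability at most $1/N_\psi+2^{-n}\le2/N_\psi$, so $\mathcal G^P$ is flat.

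If $P$ calls $\chi$ satisfiable, accept exactly when self-reduction with $P$ finds a witness. Otherwise run the bound checker on $\varphi_\chi$ with $\mathcal G^P$ and $\gamma=1/3$, and accept exactly when it returns a number below $L$. Since $e^{1/3}<4$, both requirements of an instance checker follow from (4).

*From an instance checker to a bound checker.* Given $\mathcal G$, let $P^{\mathcal G}$ call $\chi$ satisfiable when

$$\mathsf{Count}(\varphi_\chi,\,1/2,\,\gamma4^{-|\chi|}/3)\ge L/2.$$

Answers are stored, so $P^{\mathcal G}$ is a random function evaluated lazily. If $\mathcal G$ is flat, then by (4) this function is correct everywhere with probability at least $1-\gamma/3$.

Run the first algorithm on $\varphi$ with $\alpha=\gamma/2$, $\beta=\gamma/3$ and oracle $P^{\mathcal G}$, again enforcing its time bound. Check every oracle answer with the instance checker, amplified so that its total error is at most $\gamma/3$. Reject if any check rejects, and otherwise return $e^{\gamma/2}$ times the estimate.

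Unless a check errs, the run either rejects or agrees with a run that uses a true SAT oracle. A number below $N_\varphi$ is therefore returned with probability at most $2\gamma/3$. For flat $\mathcal G$, the three sources of error total at most $\gamma$. ∎

### 5.3 Samplers for General CNF

Now let $\Gamma$ be the set of all clauses, as in Barbarik. An *AP-reduction* (Dyer et al. 2004) from one counting problem to another is a polynomial-time oracle algorithm that requests only inverse-polynomial accuracy. It is a randomized approximation scheme for the first problem whenever its oracle is one for the second. We identify a family with the problem of counting the witnesses of its members.

**Theorem 5.** *Let $\Phi$ be a family of satisfiable CNF formulas, and let the sampler accept all CNF formulas. If $\Phi$ AP-reduces to #BIS, then $\Phi$ has a bound checker, a self-corrector and a self-verifier.*

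*Proof.* Complementing one side of a bipartite graph turns its independent sets into the witnesses of a satisfiable implicational formula $\psi$. We first certify $N_\psi$ from both sides.

Given $\beta$, put $t=\lceil\beta^{-1}\ln(1/\beta)\rceil$ and $\gamma'=\beta/(4t)$. Compute $\widehat N=\mathsf{Bound}(\psi,\gamma')$ and $q=\mathsf{Guide}(\psi,\gamma',\gamma')$. Perform step 3 of Algorithm 2 independently $t$ times. Return $\widehat N$ if nothing fails or rejects, and reject otherwise.

Each trial succeeds with probability at most $N_\psi/\widehat N$. So for every $\mathcal G$, a number outside $[N_\psi,e^\beta N_\psi]$ is returned with probability at most $\gamma'+e^{-\beta t}\le2\beta$. For flat $\mathcal G$, the rejection probability is at most $2\gamma'+2\gamma't\le\beta$.

Amplify the reduction by medians to accuracy $e^{\gamma/2}$ and error $\gamma/2$. Let $Q'$ bound its number of oracle calls. Answer each call as above, with $\beta$ at most $\gamma/(8Q')$ and at most the requested accuracy. Reject if any call rejects, and otherwise return $e^{\gamma/2}$ times the estimate.

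For the analysis, replace each rejection or inaccurate answer by the true count. This gives a valid oracle, with which the reduction errs with probability at most $\gamma/2$. Except with probability $2\beta Q'$, the real run rejects or agrees with this one. For flat $\mathcal G$ it rejects with probability at most $\beta Q'$. We thus have a bound checker, and Theorem 3 gives the rest. ∎

**Corollary 1.** *If #SAT AP-reduces to #BIS, then SAT has an instance checker.*

*Proof.* Apply Theorem 5 to all satisfiable CNF formulas, and then apply part 2 of Theorem 4. ∎

## 6 Conclusion

A tester that depends on an ideal sampler reaches no further than that sampler does. We removed this dependence for affine and implicational languages and, for CNF samplers, on every family that reduces to #BIS. For all other Boolean languages, removing it is equivalent to giving SAT an instance checker.

The last statement is an equivalence with an open problem and is not an impossibility proof. Our verifier retains Barbarik's pair conditioning, and the corrector's guarantee concerns its own output. The number of auxiliary calls grows polynomially with the formula, and we have not implemented the algorithm. Whether that number can be made independent of the formula remains open.
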